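\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{Conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\g}{\bm{g}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Subgradient Method Reaches Approximate Stationarity \\ of $N$-Piece Lipschitzians in $N^{\Theta(\epsilon^{-2/3})}$ Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

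\begin{document}
\maketitle

\begin{abstract}
We study how long the plain subgradient method takes to reach an $(\epsilon,\delta)$-Goldstein stationary point of a nonconvex Lipschitz function. The method converges on semi-algebraic functions, but Tian and So \cite{TS} proved that its running time has no a priori bound, even on piecewise affine functions of two variables. Their hard function spends new affine pieces on every iteration. We ask what happens when the number of pieces is limited to $N$.

In this paper, we show that an a priori bound then exists, and we determine it up to a constant factor in the exponent. For fixed $\delta$ and $N\ge\epsilon^{-4}$, the worst-case number of steps under the best nonincreasing step sizes is $N^{\Theta(\epsilon^{-2/3})}$. The upper bound involves neither the dimension nor any condition number. Its proof also gives an a priori bound on every semi-algebraic family of functions. The lower bound is a counter built from affine pieces. With a constant step size, it stalls the method for $4^m$ steps on a max--min formula with $O(m)$ affine terms.
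\end{abstract}

\section{Introduction}

Nonconvex nonsmooth models are commonly trained by computing a subgradient, taking a step, and repeating. Given a Lipschitz function $f:\R^d\to\R$ and the problem
\[
\min_{\x\in\R^d} f(\x),
\]
this is the subgradient method
\begin{equation}\label{eq:sg}
\x^{(1)}=\bm 0,\qquad \x^{(t+1)}=\x^{(t)}-\eta_t\,\g^{(t)},\qquad \g^{(t)}\in\partial f\big(\x^{(t)}\big).
\end{equation}
A standard finite-time goal is Goldstein approximate stationarity (GAS, see Definition~\ref{def:gas}). It asks for a point near which some convex combination of subgradients is short \cite{Goldstein}. Zhang et al.\ \cite{Zhang} reach this goal with a dimension-free polynomial number of oracle calls, by a randomized algorithm quite different from \eqref{eq:sg}.

For \eqref{eq:sg} itself, Davis et al.\ \cite{DDKL} proved that, with suitable diminishing steps, the limit points of a bounded run on a semi-algebraic function are Clarke stationary. Such a run therefore meets a GAS point after finitely many steps. Tian and So \cite{TS} showed that this number of steps cannot be bounded in advance. For every $T$, their piecewise affine ``wedge'' function keeps any given deterministic general zero-respecting algorithm, and in particular \eqref{eq:sg}, away from GAS points for $T$ steps.

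That function grows with $T$. Each iterate of \eqref{eq:sg} receives its own wedge, and no affine piece is visited twice. If $f$ has only $N$ pieces and $T\gg N$, the method must keep returning to old pieces. Every return gives an exact linear relation between the displacement and the change of $f$, and one may hope that these relations force descent. This raises the following question.
\begin{center}
\emph{Does the number of pieces alone bound the running time of \eqref{eq:sg}? If so, what is the bound?}
\end{center}
Even the existence of a bound is not evident. The pieces can be arbitrarily thin and can meet at arbitrarily small angles, so the constants in analyses based on error bounds or stratifications are not controlled by $N$.

\subsection{Our Results and Techniques.}

Normalize the Lipschitz constant and the initial gap to one, and fix $0<\delta<1$. Theorem~\ref{thm:upper} shows that, in any dimension and with any choice of subgradients:
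\begin{center}
\fbox{On $N$ pieces, a constant step size reaches $(\epsilon,\delta)$-GAS in $(2N/\epsilon)^{O(\epsilon^{-2/3})}$ steps.}
\end{center}
The theorem needs the pieces to be only approximately affine. It therefore also gives an a priori bound for semi-algebraic functions of bounded description complexity (Corollary~\ref{cor:sa}).

Theorem~\ref{thm:lower} shows that the exponent $\epsilon^{-2/3}$ is the right one. For small $\epsilon$ and $N\ge\epsilon^{-4}$:
\begin{center}
\fbox{Every nonincreasing step size sequence needs $N^{\Omega(\epsilon^{-2/3})}$ steps on some $N$-piece function.}
\end{center}
Thus the method is polynomial in $N$ at each fixed accuracy, but it is not polynomial in $N$ and $1/\epsilon$ jointly. In this range, the best accuracy that $T$ steps can guarantee is of order $(\log N/\log T)^{3/2}$.

Along a subgradient \emph{flow}, $f$ decreases at a rate equal to the squared speed. For the upper bound, we measure by how much a stretch of the discrete run falls short of this identity, and call this amount its \emph{defect}. Suppose that the defect stays of order $\theta$ across $K$ time scales, with ratio $\mathrm{poly}(N/\theta)$ between consecutive scales. By orthogonality, the mean velocity typically changes by $O(\sqrt{\theta/K})$ from one scale to the next. By an entropy bound, the pieces used in a typical time window are on average also used within an $O(1/K)$ fraction of both of its ends. We show that the defect is controlled by the \emph{product} of these two quantities. Hence $\theta\lesssim\theta^{1/2}K^{-3/2}$, or $K\lesssim\theta^{-1/3}$, and the case $\theta\approx\epsilon^2$ gives the exponent.

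For the lower bound, we make the iterates count in base $B$ with $m$ digits. The digits take turns, and each one has its own group of affine pieces. The gradients of each group almost cancel those of the next. They are chosen so that the affine function needed at a step depends on one digit and one direction only. As a result, $O(Bm)$ pieces sustain $B^m$ steps without any decrease of $f$, while all gradients have a component of order at least $m^{-3/2}$ in a common direction. To join the pieces, we borrow from \cite{TS} the idea of wedges that slope along a coordinate which the algorithm never explores.

\subsection{Related Work.}

\paragraph{Asymptotic Analysis.}
The convergence theorem of \cite{DDKL} rests on a chain rule along absolutely continuous curves. Proposition~\ref{prop:descent} below is a discrete and quantitative counterpart of that chain rule. Bolte et al.\ \cite{BLMP} treat constant steps and inexact subgradients on semi-algebraic functions. Without such structure, subgradient dynamics can fail altogether \cite{DD}.

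\paragraph{Nonasymptotic Analysis.}
The closest positive result is due to Chzhen and Schechtman \cite{CS}, who prove polynomial rates for \eqref{eq:sg} on a fixed semi-algebraic function. They measure stationarity by Riemannian gradients on nearby strata. Their exponent depends on the number of dimensions present in a stratification, and their constants and admissible step sizes depend on the function. Our question is about uniformity over functions, which those rates do not address.

With a bisection line search, Kong and Lewis \cite{KL} compute GAS points deterministically at a cost governed by a nonconvexity modulus; see Remark~\ref{rmk:KL}. For general Lipschitz functions, dimension-free deterministic algorithms were ruled out in \cite{TS,JKLSZ}. Kornowski \cite{Kor} and Ding and Yuan \cite{DY} have since proved lower bounds exponential in the dimension. Against \eqref{eq:sg}, the resisting oracles of \cite{TS,JKLSZ,Kor} return a different affine function at every step, so they yield no more than $N$ steps on $N$ pieces. We know of no earlier upper bound for \eqref{eq:sg} in terms of $N$, and of no earlier lower bound superlinear in $N$.

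Two of our tools are classical in harmonic analysis. One is pigeonholing martingale energy across scales. The other is the estimate for event (d) in Lemma~\ref{lem:double}, which is a version of the Marcinkiewicz integral \cite[Chapter~I]{Stein}. Forcing a local method to simulate a counter is in the tradition of Klee and Minty \cite{KM}.

\paragraph{Notation.}
Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, $\mathbb B_\delta(\x)$ is a closed ball, and $[n]=\{1,\dots,n\}$. We write $|E|$ for the Lebesgue measure of $E\subseteq\R$ and $\bm 1_E$ for its indicator. We identify $\mathbb C$ with the Euclidean plane and denote the imaginary unit by $\ii$.

\paragraph{Organization.}
Section~\ref{sec:prel} gives the definitions and the structural property that we use. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

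\subsection{Generalized Differentiation Theory}

\begin{definition}[Clarke and Goldstein subdifferentials]\label{def:sub}
Let $f:\R^d\to\R$ be Lipschitz. The set $\partial f(\x)$ is the convex hull of all limits of $\nabla f(\x_k)$ along points of differentiability $\x_k\to\x$. For $\delta\ge0$, let $\partial_\delta f(\x)\coloneqq\conv\bigcup_{\y\in\mathbb B_\delta(\x)}\partial f(\y)$.
\end{definition}

We say that a continuous function $f$ \emph{has at most $N$ pieces} if there are affine functions $\ell_1,\dots,\ell_N$ such that $f(\x)\in\{\ell_1(\x),\dots,\ell_N(\x)\}$ for all $\x$. The set on which $f=\ell_i$ need not be convex or connected.

\begin{fact}[{\cite[Theorem 2.5.1]{Clarke}, \cite[Proposition 4.3.1]{Scholtes}}]\label{fct:sub}
The set $\partial f(\x)$ does not change if the points $\x_k$ are required to avoid a given null set. If $f$ has pieces $\ell_1,\dots,\ell_N$, and $S_i$ is the closure of the interior of $\{f=\ell_i\}$, then $\partial f(\x)=\conv\{\nabla\ell_i:\x\in S_i\}$.
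\end{fact}

\subsection{Approximate Stationarity}

\begin{definition}[GAS]\label{def:gas}
A point $\x$ is an $(\epsilon,\delta)$-GAS point of $f$ if $\dist\big(\bm 0,\partial_\delta f(\x)\big)\le\epsilon$.
\end{definition}

\subsection{Approximately Affine Pieces}

Our upper bound uses only the following property.

\begin{definition}\label{def:flat}
A Lipschitz function $f$ is \emph{$(N,\alpha)$-affine} if there are sets $\Gamma_1,\dots,\Gamma_N\subseteq\R^d\times\R^d$ such that
\begin{itemize}
\item $\partial f(\x)=\conv\{\ba:(\x,\ba)\in\bigcup_i\Gamma_i\}$ for every $\x$;
\item $|f(\x')-f(\x)-\ip{\ba}{\x'-\x}|\le\alpha\|\x'-\x\|$ whenever $(\x,\ba)$ and $(\x',\ba')$ lie in the same $\Gamma_i$.
\end{itemize}
\end{definition}

A family of sets $A_p\subseteq\R^d$ is semi-algebraic if $\{(p,\x):\x\in A_p\}$ is semi-algebraic. A family of functions is semi-algebraic if the family of its graphs is. We need a theorem of Kurdyka and Parusi\'nski.

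\begin{fact}[\cite{KP}]\label{fct:KP}
There is a constant $\lambda=\lambda(d)$ with the following property. Every semi-algebraic family $A_p\subseteq\R^d$ is a union of finitely many semi-algebraic families $A^i_p$ such that any $\x,\x'\in A^i_p$ are joined within $A_p^i$ by a piecewise $C^1$ arc of length at most $\lambda\|\x-\x'\|$.
\end{fact}

\begin{proposition}\label{prop:flat}
A function with at most $N$ pieces is $(N,0)$-affine. For every semi-algebraic family of $1$-Lipschitz functions $f_p:\R^d\to\R$ and every $\alpha>0$, there is an $N$ such that every $f_p$ is $(N,\alpha)$-affine.
\end{proposition}
\begin{proof}
For the first claim, take $\Gamma_i=S_i\times\{\nabla\ell_i\}$ and use Fact~\ref{fct:sub}.

For the second, let $U_p$ be the set of points near which $f_p$ is $C^1$. These sets form a semi-algebraic family, and their complements are null. Partition the unit ball into finitely many semi-algebraic sets of diameter at most $\alpha/\lambda$. Apply Fact~\ref{fct:KP} to their preimages in $U_p$ under $\nabla f_p$. This covers $U_p$ by sets $A_p^1,\dots,A_p^N$, where $N$ does not depend on $p$. Let $\Gamma_i$ be the closure of $\{(\x,\nabla f_p(\x)):\x\in A^i_p\}$. Fact~\ref{fct:sub} gives the first condition of Definition~\ref{def:flat}. The second follows by integrating $\nabla f_p-\nabla f_p(\x)$ along an arc from $\x$ to $\x'$ and then passing to the closure.
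\end{proof}

\section{A Priori Complexity of the Subgradient Method}\label{sec:main}

We fix the model in Section~\ref{sec:setting}, state the theorems in Section~\ref{sec:thms}, and prove them in Section~\ref{sec:prfs}.

\subsection{Settings}\label{sec:setting}

\paragraph{Algorithm Class.}
A \emph{run} is any sequence satisfying \eqref{eq:sg}. The step sizes $\eta_t>0$ are fixed in advance. They may depend on $N$, $\epsilon$, $\delta$ and the horizon $T$.

\paragraph{Function Class.}
Let $\mathcal F_N$ consist of all $1$-Lipschitz functions $f:\R^d\to\R$, in any dimension $d$, that have at most $N$ pieces and satisfy $f(\bm 0)-\inf f\le1$. For Lipschitz constant $L$ and gap $\Delta$, rescaling replaces $(\epsilon,\delta)$ by $(\epsilon/L,\delta L/\Delta)$.

\paragraph{Complexity.}
Let $\mathcal T(N,\epsilon,\delta)$ be the least $T$ for which there are steps $\eta_1\ge\dots\ge\eta_T>0$ such that every run on every $f\in\mathcal F_N$ has an $(\epsilon,\delta)$-GAS point among $\x^{(1)},\dots,\x^{(T)}$.

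\subsection{Main Results}\label{sec:thms}

We begin with the positive result. Its step sizes need not be monotone.

\begin{theorem}[a priori bound]\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1$, $\delta>0$, and $\Lambda\coloneqq(2N/\epsilon)^{C\epsilon^{-2/3}}$. Let $f$ be $1$-Lipschitz and $(N,\epsilon^2/32)$-affine, with $f(\bm0)-\inf f\le\Delta$. If
\[
\max_{t\in[T]}\eta_t\le\frac{\delta}{\Lambda}\qquad\text{and}\qquad\sum_{t\in[T]}\eta_t\ge\frac{2\Delta}{\epsilon^2}+\delta,
\]
then every run satisfies $\min_{t\in[T]}\dist\big(\bm0,\partial_\delta f(\x^{(t)})\big)\le\epsilon$.
\end{theorem}

The exponent cannot be improved.

\begin{theorem}[nonincreasing steps]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le c$, $0<\delta<1$, $N\ge\epsilon^{-4}$, and $T\le N^{c\epsilon^{-2/3}}$. For any $\eta_1\ge\dots\ge\eta_T>0$, there is an $f\in\mathcal F_N$ in dimension $O(\epsilon^{-2/3})$ that is differentiable at $\x^{(1)},\dots,\x^{(T)}$ and satisfies
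\[
\min_{t\in[T]}\dist\big(\bm0,\partial_\delta f(\x^{(t)})\big)>\epsilon .
\]
\end{theorem}

Take the constant step $\delta/\Lambda$ in Theorem~\ref{thm:upper}. In the parameter range of Theorem~\ref{thm:lower}, we obtain
\[
N^{c\,\epsilon^{-2/3}}\ \le\ \mathcal T(N,\epsilon,\delta)\ \le\ \delta^{-1}N^{C'\epsilon^{-2/3}}
\]
with an absolute constant $C'$. For a constant step size, the hard function also has a short formula.

\begin{theorem}[constant steps]\label{thm:const}
Let $m\ge2$ be an integer, let $B$ be a positive multiple of $4$, and let $\eta>0$. There is an $f\in\mathcal F_{28Bm+1}$ on $\R^{2m+2}$ with the following properties. It is the maximum of a constant and of at most $4Bm$ minima of seven affine functions each. With $\eta_t\equiv\eta$, for all $t\le mB^m$ and $0<\delta<1$, it is differentiable at $\x^{(t)}$ and
\[
f(\x^{(t)})=0,\qquad\dist\big(\bm0,\partial_\delta f(\x^{(t)})\big)\ge\frac1{24\,m^{3/2}}.
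\]
\end{theorem}

With $B=4$, the running time is exponential in the number of terms of the formula, at an inverse polynomial accuracy.

The next corollary shows that the impossibility of a priori estimates in \cite{TS} disappears once the description complexity is bounded. It applies, for example, to the functions on $\R^d$ whose graphs are described by a given number of polynomials of a given degree.

\begin{corollary}[semi-algebraic families]\label{cor:sa}
Fix a semi-algebraic family of $1$-Lipschitz functions on $\R^d$ with $f_p(\bm0)-\inf f_p\le1$. Fix steps with $\eta_t\to0$ and $\sum_t\eta_t=\infty$. For all $\epsilon,\delta>0$, there is a single $T$ such that every run on every $f_p$ meets an $(\epsilon,\delta)$-GAS point within $T$ steps.
\end{corollary}

\begin{remark}\label{rmk:KL}
The lower bounds concern the method \eqref{eq:sg}, and not deterministic algorithms in general. A function in $\mathcal F_N$ has at most $\binom N2$ breakpoints on any line. Hence the deterministic algorithm of Kong and Lewis, which uses function values and directional subgradients, needs only $O(N^2\delta^{-1}\epsilon^{-4})$ oracle calls \cite[Corollary 5.8 and Theorem 6.6]{KL}. Theorem~\ref{thm:lower} separates \eqref{eq:sg} from that algorithm superpolynomially.
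\end{remark}

\subsection{Proofs}\label{sec:prfs}

\subsubsection{The Descent Inequality}

We work in continuous time. A \emph{colored path} with parameters $(N,\alpha,\nu)$ consists of the following objects on a compact interval:
\begin{itemize}
\item a coloring with $N$ colors, in which each color class is a finite union of intervals;
\item a piecewise constant function $\ba$ with $\|\ba\|\le1$, and a Lipschitz curve $\y$ with $\y'=-\ba$ almost everywhere;
\item a $1$-Lipschitz real function $\varphi$.
\end{itemize}
We require that the functions $e_s(\tau)\coloneqq\varphi(\tau)-\ip{\ba(s)}{\y(\tau)}$ satisfy
\begin{equation}\label{eq:color}
|e_s(s')-e_s(s)|\le\nu+\alpha|s'-s|\qquad\text{whenever $s$ and $s'$ have the same color.}
\end{equation}
For an interval $I$, let $\rho_I$ and $\bv_I$ be the averages of $\varphi'$ and $\ba$ over $I$. The \emph{defect} of $I$ is
\[
\Pi(I)\coloneqq\rho_I+\|\bv_I\|^2\le2 .
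\]
For $Q=[t,t+W]$, we have $e_s(t+W)-e_s(t)=W\big(\rho_Q+\ip{\ba(s)}{\bv_Q}\big)$. Therefore
\begin{equation}\label{eq:defect}
\Pi(Q)=\frac1{W^2}\int_Q\big(e_s(t+W)-e_s(t)\big)\,\mathrm ds .
\end{equation}
For an integrable $\omega\ge0$ on $\R$, let $\mathcal M\omega(t)$ be the supremum of its averages over closed intervals containing $t$. We use the Hardy--Littlewood inequality $|\{\mathcal M\omega>\lambda\}|\le\frac2\lambda\int\omega$.

The key lemma says that a positive defect doubles on a subinterval that is not too short.

\begin{lemma}\label{lem:double}
Let $C_0=10^8$, $0<\theta\le2$, and $\alpha\le\theta/16$. Let $B\ge C_0N/\theta$ be a power of two, and let $K\ge C_0\theta^{-1/3}$ be an integer. If $|I|\ge\nu B^{4K}$ and $\Pi(I)\ge\theta$, then some interval $I'\subseteq I$ has $|I'|\ge B^{-4K}|I|$ and $\Pi(I')>2\theta$.
\end{lemma}

\begin{proof}
Rescale time, $\y$, $\varphi$ and $\nu$ by a common factor, so that $I=[0,1]$ and $\nu\le B^{-4K}$. Discard everything outside $I$. Suppose, for a contradiction, that
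\begin{equation}\label{eq:contra}
\Pi(I')\le2\theta\qquad\text{for every interval $I'\subseteq I$ with $|I'|\ge B^{-4K}$.}
\end{equation}

\emph{Step 1: the averages change little between scales.}
For $0\le k\le K$, let $\mathcal P_k$ be the partition of $I$ into cells of length $B^{-4k}$. Let $\rho_k,\bv_k,\Pi_k$ be the functions equal to $\rho_J,\bv_J,\Pi(J)$ on each cell $J\in\mathcal P_k$. The differences $\bv_k-\bv_{k-1}$ are orthogonal in $L^2$ to each other and to constants, so
\[
\int_I\Pi_k=\Pi(I)+\sum_{j=1}^k\int_I\|\bv_j-\bv_{j-1}\|^2 .
\]
Since $\Pi(I)\ge\theta$ and $\Pi_k\le2\theta$, it follows that
\[
\sum_{k=1}^K\int_I\|\bv_k-\bv_{k-1}\|^2\le\theta,\qquad\int_I|\Pi_k|=\int_I\big(2\max\{\Pi_k,0\}-\Pi_k\big)\le3\theta .
\]
Let $\omega_k\coloneqq\|\bv_k-\bv_{k-1}\|+|\rho_k-\rho_{k-1}|$ on $I$, and let $\omega_k=0$ elsewhere. From $\rho_k=\Pi_k-\|\bv_k\|^2$, we get $\omega_k\le3\|\bv_k-\bv_{k-1}\|+|\Pi_k|+|\Pi_{k-1}|$. By the Cauchy--Schwarz inequality,
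\begin{equation}\label{eq:sigma}
\frac1K\sum_{k=1}^K\int\omega_k\le\sigma\coloneqq3\sqrt{\theta/K}+6\theta .
\end{equation}

\emph{Step 2: choosing a window.}
Draw $k$ uniformly from $[K]$, and put $h=B^{-4k}$ and $R=B^3h$. Draw $W$ uniformly from the powers of two in $[Bh,B^2h)$. Overall, $W$ is uniform on $K\log_2B$ distinct powers of two. Independently, draw $t$ uniformly from $I$, and let $Q=[t,t+W]$.

When $Q\subseteq I$ and $s\in Q$, let $s_-$ and $s_+$ be the infimum and supremum of the points of $Q$ that have the color of $s$. Define
\[
G(s)\coloneqq(s_--t)+(t+W-s_+)\le W,\qquad p\coloneqq\frac1{W^2}\int_QG(s)\,\mathrm ds .
\]
Set $p=0$ when $Q\not\subseteq I$. Call $s\in I$ \emph{lonely} if no $s'$ of the same color has $W\le|s'-s|\le R$. We claim that the following events hold together with positive probability:
\begin{itemize}
\item[(a)] $Q\subseteq I$ and $\Pi(Q)\ge\theta/2$;
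\item[(b)] $[t-2R,t+2R]$ lies in a single cell $J\in\mathcal P_{k-1}$;
\item[(c)] $\mathcal M\omega_k(t)\le100\sigma$ and $\mathcal M\omega_k(t+W)\le100\sigma$;
\item[(d)] $p\le800/K$;
\item[(e)] the lonely points of $Q$ have measure at most $100NW/B$.
\end{itemize}

For (a), condition on $W$. The integral $\int_0^{1-W}\rho_{[t,t+W]}\,\mathrm dt$ equals the integral of $\varphi'$ against a weight with values in $[0,1]$ and total mass $1-W$. It is therefore within $W$ of $\rho_I$. The same holds for $\bv$. By Jensen's inequality and $W\le B^{-2}$,
\[
\int_0^{1-W}\Pi([t,t+W])\,\mathrm dt\ge\Pi(I)-3W\ge\frac{7\theta}8 .
\]
The integrand is at most $2\theta$ by \eqref{eq:contra}. Hence (a) has probability at least $1/4$.

Event (b) fails with probability at most $4/B$. By \eqref{eq:sigma} and the maximal inequality, (c) fails with probability at most $0.04$.

For (d), fix a color class $E$, and let $\gamma(t)$ be the distance from $t$ to $E\cap[t,\infty)$. The contribution of $E$ to $W^{-2}\int_Q(s_--t)\,\mathrm ds$ vanishes unless $W>\gamma(t)$. In that case it equals
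\[
\frac{\gamma(t)\,|E\cap Q|}{W^2}\le\frac{\gamma(t)}W\,\mathcal M\bm1_E(t).
\]
Its sum over all powers of two $W$ is thus at most $2\mathcal M\bm1_E(t)$. Moreover,
\[
\int_I\mathcal M\bm1_E\le\int_0^1\min\{1,2|E|/\lambda\}\,\mathrm d\lambda\le2|E|\Big(1+\ln\frac1{|E|}\Big).
\]
The sum of the right side over the colors is at most $2(1+\ln N)\le2\log_2B$. The term $t+W-s_+$ is treated symmetrically, with $t+W$ as the variable of integration. Hence $\mathbb E\,p\le8/K$, and (d) fails with probability at most $0.01$.

For (e), two lonely points of the same color within distance $R$ are within distance $W$. So the lonely points occupy measure at most $NW$ in each interval of length $R$. As $1/R$ is an integer, they occupy at most $NW/R\le N/B$ in $I$. Their expected share of $Q$ is then at most $N/B$, and (e) fails with probability at most $0.01$.

Since $4/B+0.06<1/4$, the claim follows. Fix an outcome that satisfies (a)--(e).

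\emph{Step 3: the window has a small defect.}
Fix $s\in Q$ that is not lonely. The derivative $e_s'=\varphi'+\ip{\ba(s)}{\ba}$ is bounded by $2$. Let $D$ be its average over the cell $J$ from (b). Inside $J$, its averages over the cells of $\mathcal P_k$ differ from $D$ by at most $\omega_k$. Replacing $e_s'$ by these cell averages changes its integral over any interval by at most $8h$, because only the two end cells contribute. By (c),
\begin{equation}\label{eq:lin}
|e_s(\tau)-e_s(b)-D(\tau-b)|\le100\sigma|\tau-b|+8h\qquad\text{for }b\in\{t,t+W\},\ \tau\in J .
\end{equation}

Choose $s'$ of the same color as $s$ with $r\coloneqq|s'-s|\in[W,R]$. Then $s,s'\in J$ and $|s-t|+|s'-t|\le3r$. Apply \eqref{eq:lin} with $b=t$ at both $s$ and $s'$, and compare with \eqref{eq:color}. Since $\nu\le h\le r/B$, we obtain
\[
|D|\le300\sigma+\alpha+17/B .
\]
Next, split $Q$ at $s_-$ and $s_+$. By \eqref{eq:color} and continuity, $|e_s(s_+)-e_s(s_-)|\le2\nu+\alpha W$. Using \eqref{eq:lin} on the two outer parts gives
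\begin{align*}
|e_s(t+W)-e_s(t)|&\le(|D|+100\sigma)\,G(s)+18h+\alpha W\\
&\le400\sigma\,G(s)+(2\alpha+35/B)\,W .
\end{align*}
For lonely $s$, the left side is at most $2W$. Now \eqref{eq:defect}, (a), (d) and (e) yield
\[
\frac\theta2\le\Pi(Q)\le320000\,\frac\sigma K+2\alpha+\frac{235N}B .
\]
Here $\sigma/K=3\theta^{1/2}K^{-3/2}+6\theta/K\le11\theta/C_0$, while $2\alpha\le\theta/8$ and $N/B\le\theta/C_0$. So the right side is less than $\theta/4$, a contradiction.
\end{proof}

\begin{proposition}[descent inequality]\label{prop:descent}
There is an absolute constant $C_1$ such that the following holds for $0<\theta\le\frac12$ and $\alpha\le\theta/16$. Every interval of a colored path with $|I|\ge\nu\,(2N/\theta)^{C_1\theta^{-1/3}}$ satisfies
\[
\rho_I\le-\|\bv_I\|^2+\theta .
\]
\end{proposition}
\begin{proof}
Let $B$ be the power of two in $[C_0N/\theta,2C_0N/\theta)$. For those $j\ge0$ with $\theta_j\coloneqq2^j\theta\le2$, let $K_j=\lceil C_0\theta_j^{-1/3}\rceil\le 2C_0\theta_j^{-1/3}$. Then $\sum_jK_j\le10C_0\theta^{-1/3}$. For large $C_1$, we therefore have $|I|\ge\nu B^{4\sum_jK_j}$. If $\Pi(I)>\theta$, we can apply Lemma~\ref{lem:double} successively with all the pairs $(\theta_j,K_j)$. The last application produces an interval of defect greater than $2$, which is impossible.
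\end{proof}

\subsubsection{A Priori Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta=\max_t\eta_t$, $\alpha=\epsilon^2/32$, and $\tau_t=\sum_{r<t}\eta_r$. We turn the run into a colored path on $[0,\tau_{T+1}]$. By Definition~\ref{def:flat}, $\g^{(t)}$ is a finite convex combination $\sum_j\lambda_j\ba_j$ with $(\x^{(t)},\ba_j)\in\Gamma_{i_j}$. Split $[\tau_t,\tau_{t+1})$ into intervals of lengths $\lambda_j\eta_t$. On the $j$-th of them, set $\ba=\ba_j$ and use the color $i_j$. Let $\y(\tau)=-\int_0^\tau\ba$ and $\varphi=f\circ\y$. Then $\y(\tau_t)=\x^{(t)}$, and $\y$ stays within $\eta$ of $\x^{(t)}$ during step $t$. For $s,s'$ of the same color, Definition~\ref{def:flat} gives
\[
|e_s(s')-e_s(s)|\le4\eta+\alpha(|s'-s|+2\eta).
\]
So \eqref{eq:color} holds with $\nu=5\eta$.

Suppose that none of the first $T$ iterates is an $(\epsilon,\delta)$-GAS point. Let $I\subseteq[0,\tau_{T+1}]$ have length $\delta/2$, and let its left end lie in step $t$. The iterates of all steps that meet $I$ are within $\delta/2+\eta\le\delta$ of $\x^{(t)}$. Hence $\bv_I\in\partial_\delta f(\x^{(t)})$ and $\|\bv_I\|>\epsilon$. Also $|I|\ge\nu\Lambda/10$. For large $C$, Proposition~\ref{prop:descent} applies with $\theta=\epsilon^2/2$ and gives $\rho_I<-\epsilon^2/2$.

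Consecutive intervals of this kind, starting at $0$, cover a length greater than $2\Delta/\epsilon^2$. Over that length $\varphi$ decreases by more than $\Delta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sa}]
We may assume $\epsilon\le1$. Proposition~\ref{prop:flat} with $\alpha=\epsilon^2/32$ gives one $N$, and hence one $\Lambda$, for the whole family. Choose $t_0$ so that $\eta_t\le\delta/\Lambda$ for all $t\ge t_0$. Apply Theorem~\ref{thm:upper} from the starting point $\x^{(t_0)}$, with $\Delta=1+\sum_{t<t_0}\eta_t$.
\end{proof}

\subsubsection{The Construction}

\paragraph{A Counter with Few Tangent Planes.}
We first build the trajectory, and fit a function to it afterwards. Given points $\y_1,\dots,\y_M$ and a margin $\kappa>0$, a \emph{test} for $S\subseteq[M]$ is a maximum $q$ of finitely many affine functions with unit gradients, such that $q(\y_r)\le0$ for $r\in S$ and $q(\y_r)\ge\kappa$ for $r\notin S$.

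\begin{lemma}\label{lem:counter}
Let $m\ge2$, let $B$ be a positive multiple of $4$, and put $M=mB^m$ and $\kappa=(18m^3)^{-1/2}$. In $\R^{2m+1}$ there are a unit vector $\bu$ and vectors $\y_r,\ba_r$, $r\in[M]$, with $\y_{r+1}=\y_r-\ba_r$ for $r<M$, such that the following hold.
\begin{itemize}
\item[(i)] $\|\ba_r\|\le1$ and $\ip{\ba_r}{\bu}=\kappa$. The vectors $\ba_r$ take at most $16m$ values.
\item[(ii)] $[M]$ splits into at most $4Bm$ classes, on each of which the affine function $\ip{\ba_r}{\,\cdot-\y_r}$ does not depend on $r$. Each class has a test made of six affine functions.
\item[(iii)] Each singleton $\{r\}$ has a test $q_r$. Together, these tests use at most $50Bm$ affine functions.
\end{itemize}
\end{lemma}

\begin{proof}
We work in $\mathbb C^m\times\R$, which has $m$ complex \emph{blocks} and a real \emph{clock}. All points and steps will be divided by $3m$ at the end.

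For integers $n,j\ge0$, let
\[
r_j(n)=n\bmod B^j,\qquad s_j(n)=\ii^{\lfloor n/B^j\rfloor},\qquad z_j(n)=s_j(n)\Big(r_j(n)-\frac{1+\ii}2B^j\Big).
\]
The point $z_j(n)$ walks around a square of side $B^j$, and $z_j(n+1)=z_j(n)+s_j(n)$. At a corner, this is the identity $1-\frac{1+\ii}2=-\ii\,\frac{1+\ii}2$. For $j\ge1$, let $k_j(n)=(r_j(n)-r_{j-1}(n))/B^{j-1}$ be the $j$-th digit of $n$. Since $4$ divides $B$, we have $s_{j-1}(n)=\ii^{k_j(n)}$.

Index the steps by the pairs $(n,j)$ with $0\le n<B^m$ and $j\in[m]$, in lexicographic order. In this range $s_m(n)=1$. Put $c_j=2m-j$, and let $w_j=1$ for $j<m$ and $w_m=\sqrt m$. The nonzero entries of the step $\ba(n,j)$ are
\[
\begin{array}{ll}
\text{block }j:&(c_j/w_j)\,s_j(n),\\[2pt]
\text{block }j-1\ (\text{if }j\ge2):&-c_j\,s_{j-1}(n),\\[2pt]
\text{clock}:&1/\sqrt m\ \text{ if }j<m,\qquad-(m-1)/\sqrt m\ \text{ if }j=m.
\end{array}
\]
The point $\y(n,j)$ has clock $-(j-1)/\sqrt m$, and its block $l$ is
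\[
-w_l\big(z_l(n)+o_{l,j}\,s_l(n)\big),\qquad\text{where}\quad o_{l,j}=\begin{cases}0,&l\ge j,\\ c_l,&l=j-1,\\ 1,&l\le j-2.\end{cases}
\]
Because $c_{j-1}-c_j=1$ and $c_m/w_m=w_m$, the point $\y(n,j)-\ba(n,j)$ equals $\y(n,j+1)$ if $j<m$, and equals $\y(n+1,1)$ if $j=m$.

\emph{The steps.} We have $\|\ba(n,j)\|\le3m$, and $\ba(n,j)$ is determined by $(j,s_j(n),s_{j-1}(n))$. Let $\bu$ have the entry $1/\sqrt2$ in block $m$ and in the clock, and zeros elsewhere. Then $\ip{\ba(n,j)}{\bu}=1/\sqrt{2m}$ for every $j$, since $\sqrt m-(m-1)/\sqrt m=1/\sqrt m$. After division by $3m$, this proves (i).

\emph{The tangent planes.} Up to an additive constant that does not depend on $n$,
\[
\ip{\ba(n,j)}{\y(n,j)}=-c_j\,r_j(n)+c_j\,r_{j-1}(n)=-c_jB^{j-1}k_j(n).
\]
This includes $j=1$, since $r_0=0$. The lower digits have cancelled. So the affine function in (ii) is determined by the triple $(j,s_j(n),k_j(n))$. These triples define the classes, and there are at most $4Bm$ of them.

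\emph{The tests.} Call $(s,k)=(s_l(n),k_l(n))$ the \emph{state} of block $l$. With $o=o_{l,j}$, block $l$ of $\y(n,j)$ lies on the axis-parallel segment
\[
\Big\{-w_l\,s\Big(\rho+o-\frac{1+\ii}2B^l\Big):\ kB^{l-1}\le\rho\le(k+1)B^{l-1}-1\Big\}.
\]
For fixed $l$ and $o$, the segments of different states are at $\ell_\infty$-distance at least $1$. This is clear when their directions $s$ are equal or opposite. When the directions are $s$ and $\ii s$, the points with parameters $\rho$ and $\rho'$ differ by
\[
-w_l\,s\big((\rho+o-B^l)-\ii(\rho'+o)\big).
\]
If $o=0$, then $|\rho+o-B^l|\ge1$. If $o\ge1$, then $\rho'+o\ge1$. This proves the separation.

Each segment is defined by four inequalities on single real coordinates, and each clock value by two. For the class of $(n,j)$, take the largest violation among the six inequalities for the clock and block $j$. For the singleton $(n,j)$, use the clock and all blocks. A point outside the set being tested either has a different $j$, or has the same $j$ and a different state in a tested block. Its largest violation is thus at least $1/\sqrt m$, which is at least $\kappa$ after division by $3m$. Each block has at most $3$ offsets and $4B$ states, so at most $48Bm+2m\le50Bm$ inequalities occur. This proves (ii) and (iii).
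\end{proof}

\paragraph{Wedges and Their Gradients.}
Add one coordinate $x_0$, with basis vector $\bm e_0$. All iterates will have $x_0=0$, and the tests ignore this coordinate. Call an affine function \emph{admissible} if its gradient has one of the forms
\[
\mu\,\ba_r,\qquad\mu\,\bu,\qquad\tfrac34\bm e_0+\tfrac12\bm w,
\]
where $\frac14\le\mu\le1$ and $\bm w$ is a unit vector orthogonal to $\bm e_0$. A \emph{wedge} will be the minimum of a desired tangent plane and a \emph{gate}, whose pieces have the third form. As in \cite{TS}, the slope in the unexplored coordinate prevents the gates from creating stationary points.

\begin{lemma}\label{lem:noGAS}
Let $H$ be continuous with finitely many pieces, all admissible, and let $f=\max\{H,H(\bm0)-1\}$. Then $f$ is $1$-Lipschitz and $f(\bm0)-\inf f\le1$. If $H(\x)\ge H(\bm0)$ and $0<\delta<1$, then $f=H$ on a neighborhood of $\mathbb B_\delta(\x)$, and
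\[
\dist\big(\bm0,\partial_\delta f(\x)\big)\ge\frac1{24\,m^{3/2}} .
\]
\end{lemma}
\begin{proof}
Admissible gradients have norm at most $1$. So $H$ is $1$-Lipschitz, which gives all claims but the last. Each admissible gradient has inner product at least $\kappa/4$ with $\bu+\bm e_0$. By Fact~\ref{fct:sub}, so does every element of $\partial_\delta f(\x)$. Its norm is therefore at least $\kappa/(4\sqrt2)=1/(24m^{3/2})$.
\end{proof}

\subsubsection{Hardness Results}

We start with constant steps, for which the method follows the counter exactly.

\paragraph{Constant Step Sizes.}
\begin{proof}[Proof of Theorem~\ref{thm:const}]
For each class $S$ in Lemma~\ref{lem:counter}(ii), let $\ell_S$ be its affine function and $q_S$ its test. Define
\[
\widetilde H(\x)\coloneqq\max_S\ \min\Big\{\ell_S(\x),\ \tfrac34x_0+\tfrac\kappa4-\tfrac12q_S(\x)\Big\}.
\]
Each wedge here is a minimum of seven admissible functions. Let $r\in S$. At $\y_r$ we have $\ell_S=0$, the gate of $S$ is at least $\kappa/4$, and every other gate is at most $-\kappa/4$. So $\widetilde H=\ip{\ba_r}{\,\cdot-\y_r}$ near $\y_r$.

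Let $H(\x)=\eta\widetilde H(\y_1+\x/\eta)$ and $f=\max\{H,-1\}$. By induction on $t\le M$, the run is $\x^{(t)}=\eta(\y_t-\y_1)$, with $f(\x^{(t)})=0$ and $\nabla f(\x^{(t)})=\ba_t$. Lemma~\ref{lem:noGAS} gives the remaining claims.
\end{proof}

\paragraph{Nonincreasing Step Sizes.}
We now restart the counter whenever the step size halves. Between restarts, we rescale the gradients to compensate for the varying steps.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor(25\epsilon)^{-2/3}\rfloor$ and $B=4\lceil N^{1/24}\rceil$. For small $c$, we have $m\ge2$ and $T\le N^{m/24}\le M$. Take the counter of Lemma~\ref{lem:counter}, and put
\[
\zeta=\kappa/100,\qquad\xi=1/\lceil32m/\zeta\rceil .
\]
The times $t\ge2$ with $\eta_t\le\eta_1/T$ form the \emph{tail}, which begins at $t_*$ if it is nonempty. The other times $t\ge2$ split into at most $\lceil\log_2T\rceil$ consecutive \emph{epochs}. Each epoch has a scale $h\in\{\eta_1/2,\eta_1/4,\dots\}$, and $h<\eta_t\le2h$ throughout it.

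\emph{Step 1: the trajectory.}
We prescribe vectors $\g^{(t)}$, and define $\x^{(t)}$ by the recursion in \eqref{eq:sg}. Let $\g^{(1)}=\bu$, and let $\g^{(t)}=\bu/4$ in the tail.

Consider an epoch $\{t',\dots,t''\}$ of scale $h$, and write $r=r(t)=t-t'+1$. Set $\g^{(t)}=\mu_t\ba_r$, where $\mu_t$ is the least multiple of $\xi$ for which
\[
Z_t\coloneqq\sum_{t'\le s\le t:\ \ba_{r(s)}=\ba_{r(t)}}(\eta_s\mu_s-h)\ \ge\ 0 .
\]
By minimality, $Z_t<\xi\eta_t\le2\xi h$. The same sum without its last term also lies in $[0,2\xi h)$. Hence $\eta_t\mu_t\ge h/2$ and $\mu_t\ge\frac14$. Since $1$ is a multiple of $\xi$ and $\eta_t>h$, we also have $\mu_t\le1$. Grouping the steps by the at most $16m$ values of $\ba_r$ gives
\begin{equation}\label{eq:track}
\|\x^{(t)}-\bar\x^{(t)}\|\le32m\xi h\le\zeta h,\qquad\text{where }\ \bar\x^{(t)}\coloneqq\x^{(t')}+h(\y_r-\y_1).
\end{equation}

The heights $U_t\coloneqq\ip{\bu}{\x^{(t)}}$ decrease strictly. They drop by $\eta_1$ in the first step, and by at least $\kappa h/2$ in each step of an epoch of scale $h$. Their total drop in the tail is at most $\eta_1/4$.

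\emph{Step 2: the wedges.}
For $t$ in the epoch above, define
\begin{align*}
\ell_t(\x)&=\ip{\g^{(t)}}{\x-\bar\x^{(t)}}+\zeta h,\\
Q_t(\x)&=\max\Big\{h\,q_r\Big(\y_1+\frac{\x-\x^{(t')}}h\Big),\ \ip{\bu}{\x}-U_{t'},\ U_{t''}-\ip{\bu}{\x}\Big\},\\
\gamma_t(\x)&=\tfrac34x_0+3\zeta h-\tfrac12Q_t(\x).
\end{align*}
By \eqref{eq:track}, $Q_t(\x^{(t)})\le\zeta h$, and
\begin{equation}\label{eq:own}
0\le\ell_t(\x^{(t)})\le2\zeta h<\gamma_t(\x^{(t)}).
\end{equation}
For $s\ne t$, we have $Q_t(\x^{(s)})\ge\kappa h/2$. Inside the epoch, this follows from the test $q_r$ and \eqref{eq:track}. Outside it, this follows from the heights, since earlier epochs have larger scales. Moreover, $Q_t(\x^{(1)})\ge\eta_1$, and $Q_t(\x^{(s)})\ge\kappa h/2+U_{t_*}-U_s$ for $s$ in the tail. Therefore
\begin{equation}\label{eq:other}
\gamma_t(\x^{(s)})<\begin{cases}-\eta_1/4,&s=1,\\0,&s\ne t\text{ lies in an epoch},\\(U_s-U_{t_*})/2,&s\text{ lies in the tail.}\end{cases}
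\end{equation}

For the first step, let $\ell_1(\x)=\ip{\bu}{\x}-\eta_1/8$. For the tail, let
\[
\ell_*(\x)=\tfrac14\big(\ip{\bu}{\x}-U_{t_*}\big),\qquad\gamma_*(\x)=\tfrac34x_0+\tfrac12\Big(\frac{U_{t_*-1}+U_{t_*}}2-\ip{\bu}{\x}\Big).
\]
At the tail iterates, $-\eta_1/16\le\ell_*\le0<\gamma_*$. At all earlier iterates $\gamma_*<0$, and $\gamma_*(\x^{(1)})\le-\eta_1/4$. Omitting the second term if the tail is empty, define
\[
H\coloneqq\max\Big\{\ell_1,\ \min\{\ell_*,\gamma_*\},\ \max_{t\text{ in an epoch}}\min\{\ell_t,\gamma_t\}\Big\},\qquad f\coloneqq\max\{H,H(\bm0)-1\}.
\]

\emph{Step 3: verification.}
We have $\ell_1(\x^{(s)})<-\eta_1$ for $s\ge2$. With \eqref{eq:own} and \eqref{eq:other}, this gives the following three cases.
\begin{itemize}
\item At $\x^{(1)}$, we have $\ell_1=-\eta_1/8$, and every wedge is at most $-\eta_1/4$. So $H=\ell_1$ nearby.
\item At an epoch iterate $\x^{(s)}$, we have $0\le\ell_s<\gamma_s$, and all other terms are negative. So $H=\ell_s$ nearby.
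\item At a tail iterate $\x^{(s)}$, we have $\ell_*=(U_s-U_{t_*})/4<\gamma_*$, and all other terms are strictly smaller than $\ell_*$. So $H=\ell_*$ nearby.
\end{itemize}
In each case, $H(\x^{(s)})\ge H(\bm0)$ and $\nabla H(\x^{(s)})=\g^{(s)}$. All pieces of $H$ are admissible. By Lemma~\ref{lem:noGAS}, the prescribed trajectory is the unique run on $f$ up to time $T$, and
\[
\min_{t\in[T]}\dist\big(\bm0,\partial_\delta f(\x^{(t)})\big)\ge\frac1{24\,m^{3/2}}>\epsilon .
\]

It remains to count the pieces. Within an epoch, $\ell_t$ is determined by $\mu_t$ and the class of $r$, so there are at most $4Bm/\xi=O(Bm^{7/2})$ such functions. The gates of the epoch use at most $50Bm+2$ affine functions. There are $O(\log M)=O(m\log B)$ epochs, and at most four further pieces. Since $m^5\le\epsilon^{-10/3}\le N^{5/6}$, the total is
\[
O(m^5B^2)=O(N^{11/12}).
\]
This is at most $N$ when $c$ is small, because $N\ge c^{-4}$. Hence $f\in\mathcal F_N$.
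\end{proof}

\section{Concluding Remarks}\label{sec:concl}

Tian and So \cite{TS} showed that the time the subgradient method needs to reach Goldstein stationarity cannot be predicted from the Lipschitz constant and the initial gap. For piecewise affine functions, we have shown that the number of pieces is the only further information needed. The resulting complexity is $N^{\Theta(\epsilon^{-2/3})}$ for fixed $\delta$ and $N\ge\epsilon^{-4}$.

Several questions remain. We have not determined the constant in the exponent, nor the complexity when $N$ is much smaller than $1/\epsilon$. Our hard functions depend on the step sizes, which must be nonincreasing and known in advance. It would be interesting to know whether momentum, or a predetermined schedule that mixes very short and very long steps, achieves a bound polynomial in both $N$ and $1/\epsilon$ without randomization or function values.

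\end{document}
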